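# A Short Proof that a Strictly Complementary Pair Yields a Balinski-Tucker Tableau in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang proved that a Balinski-Tucker tableau of a linear program can be computed in strongly polynomial time once a strictly complementary pair of optimal solutions is known. His proof combines Megiddo's algorithm with two further algorithms for extremal directions. We give a short, self-contained proof. Each positive variable of the given pair receives an infinitesimal lower bound, and a single ratio test, common to the primal and the dual, pushes variables down to their bounds. For a standard-form problem with $n$ variables and full row rank, this leads from the given pair and an arbitrary basis to a Balinski-Tucker tableau in at most $n$ pivots and $O(n^3)$ arithmetic operations.

**Key words:** Linear programming, strict complementarity, Balinski-Tucker tableau, lexicographic perturbation, strongly polynomial algorithm.

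## 1 Introduction

We study the pair of linear programs

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge 0\},\qquad\qquad (D)\quad \max\{b^Ty : s=c-A^Ty\ge 0\},$$

where $A$ is a real $m\times n$ matrix of rank $m$. Feasible solutions $\bar x$ and $\bar y$, with slack $\bar s=c-A^T\bar y$, form a *strictly complementary pair* if for every $k$ exactly one of $\bar x_k$ and $\bar s_k$ is positive. Such solutions are optimal. Goldman and Tucker [6] showed that they exist whenever both problems are feasible.

Balinski and Tucker [1] introduced an optimal tableau with a staircase sign pattern, from which a strictly complementary pair can be read off. Its relation to degeneracy and to the dimensions of the optimal faces was studied further by Tijssen and Sierksma [10]. The main theorem of Zhang [11, Theorem 6] goes in the opposite direction: from a strictly complementary pair, such a tableau can be computed in strongly polynomial time.

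Zhang first finds optimal vertices by Megiddo's algorithm [8]. He then builds primal and dual extremal directions with two more algorithms, each with an inner and an outer loop, and assembles the tableau from these directions. Recent preprints [7, 9] announce strongly polynomial algorithms for general linear programming. With the reduction in [11, Lemma 4] these would also give the theorem, but through far heavier machinery.

In this paper we prove Zhang's theorem with one loop and no search for extremal directions. The given pair remains optimal if we tighten $x_k\ge0$ to $x_k\ge\varepsilon^k$ wherever $\bar x_k>0$, and $s_k\ge 0$ to $s_k\ge\varepsilon^k$ wherever $\bar s_k>0$, with $\varepsilon$ infinitesimal. We push the variables down until we reach a basic solution of the tightened problem. Comparing coefficients of $\varepsilon$ then shows that its tableau is already in staircase form.

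Both tools are classical. Perturbation by powers of $\varepsilon$ and its lexicographic reading are due to Charnes [3] and to Dantzig, Orden and Wolfe [4], who used them against cycling. Pushing the variables of an optimal pair to their bounds is Megiddo's method [8], in the pivoting form of Bixby and Saltzman [2]. Our contribution is the observation that, with these particular bounds, the pushing alone produces the Balinski-Tucker form. We prove everything that we need about both tools.

Section 2 describes the tableau and Section 3 the perturbation. The algorithm and the main theorem are in Section 4, and Section 5 concludes.

Our notation is as follows. A basis is a set $B\subseteq\{1,\dots,n\}$ for which the column submatrix $A_B$ is square and nonsingular, and $N$ is its complement. The tableau of $B$ is

$$T(B)=\begin{pmatrix}\bar c^T&-z_0\\ \bar A&\bar b\end{pmatrix},\qquad \bar A=A_B^{-1}A_N,\quad \bar b=A_B^{-1}b,\quad \bar c^T=c_N^T-c_B^T\bar A,\quad z_0=c_B^T\bar b .$$

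The entries of $\bar A$ are written $\bar a_{ij}$, with $i\in B$ and $j\in N$. If $\bar a_{ij}\ne0$, the *pivot* on $(i,j)$ passes to the basis $(B\setminus\{i\})\cup\{j\}$. A vector is *lexicographically positive* if it is nonzero and its first nonzero entry is positive. An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in $n$ and, on rational input, all its numbers have size polynomial in the input size.

## 2 Strict Complementarity and the Balinski-Tucker Tableau

The rows and the columns of $T(B)$ record the equations

$$x_i=\bar b_i-\sum_{j\in N}\bar a_{ij}x_j\quad(i\in B),\qquad\qquad s_j=\bar c_j+\sum_{i\in B}\bar a_{ij}s_i\quad(j\in N). \tag{1}$$

The first group is equivalent to $Ax=b$. The second says that $s=c-A^Ty$ for some $y$, necessarily $y^T=(c_B-s_B)^TA_B^{-1}$. Hence the solutions $(x,s)$ of (1) are the same for all bases.

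We call the $n$ variables $x_j$ $(j\in N)$ and $s_i$ $(i\in B)$ *independent*, and the other $n$ *dependent*. The variables $x_k$ and $s_k$ are *partners*.

**Definition 1** *$T(B)$ is a Balinski-Tucker tableau if, for some partition $(I,J)$ and some ordering of $\{1,\dots,n\}$, the following hold, with vector entries listed in that order:*

*(a) for each $i\in B\cap I$, the vector $\big(\bar b_i,\ (-\bar a_{ij})_{j\in N\cap I}\big)$ is lexicographically positive;*

*(b) for each $j\in N\cap J$, the vector $\big(\bar c_j,\ (\bar a_{ij})_{i\in B\cap J}\big)$ is lexicographically positive;*

*(c) for each $i\in B\cap J$ the vector in (a) is zero, and for each $j\in N\cap I$ the vector in (b) is zero.*

These conditions give $\bar b\ge0$ and $\bar c\ge0$, so the tableau is optimal. They are the staircase format of [1] and [11, Theorem 1], written in words. To see the staircase, list the rows $B\cap J$ downwards from the cost row, and the columns $N\cap I$ leftwards from the right-hand side. Then sort the other columns and rows by the position of the first nonzero entry in (b) and (a). The result has the shape

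$$\begin{array}{c|cccc|cc|c}
 & & N\cap J & & & N\cap I & & \\ \hline
\text{cost} & + & + & 0 & 0 & 0 & 0 & -z_0\\ \hline
B\cap J & * & * & + & 0 & 0 & 0 & 0\\
 & * & * & * & + & 0 & 0 & 0\\ \hline
 & * & * & * & * & - & 0 & 0\\
B\cap I & * & * & * & * & * & - & 0\\
 & * & * & * & * & * & * & +
\end{array}$$

where $*$ is arbitrary and a step may have any length, including zero.

**Remark 1** In [11] the input is also described as a pair $\bar x,\bar y$ in the relative interiors of the two optimal faces. Such a pair is strictly complementary, so our theorem covers this formulation too. We recall the classical argument.

A nonnegative affine function on a convex set that vanishes at a relative interior point vanishes on the whole set. So if $\bar x_k=0$, then $\max\{x_k: Ax=b,\ c^Tx\le z^*,\ x\ge0\}=0$, where $z^*$ is the optimal value of (P). By the duality theorem there are $y$ and $\lambda\ge0$ with $\lambda c-A^Ty\ge e_k$ and $b^Ty=\lambda z^*$, where $e_k$ is the $k$-th unit vector. Then $(\bar y+y)/(1+\lambda)$ is optimal for (D) and has positive $k$-th slack. By the fact on affine functions, $\bar s_k>0$. Finally, $\bar x_k\bar s_k=0$ for all $k$ by complementary slackness.

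## 3 The Perturbation

Fix a strictly complementary pair, and let $I=\{k:\bar x_k>0\}$ and $J=\{k:\bar s_k>0\}$.

From now on the variables take values among the real polynomials of degree at most $n$ in a symbol $\varepsilon$. A polynomial is *positive* if its coefficient vector, constant term first, is lexicographically positive. This defines a total order that is compatible with addition and with multiplication by positive reals. We never multiply two polynomials, and we never choose a numerical value for $\varepsilon$.

Each variable $w$ receives a lower bound $\ell(w)$:

$$\ell(x_k)=\varepsilon^k,\ \ \ell(s_k)=0\quad(k\in I),\qquad\qquad \ell(x_k)=0,\ \ \ell(s_k)=\varepsilon^k\quad(k\in J).$$

The variables with bound $0$ are called *null*. Of any two partners, exactly one is null.

A solution $(x,s)$ of (1) is *admissible* if every null variable equals $0$ and every other variable $w$ satisfies $w\ge\ell(w)$. This does not depend on the basis. The given pair $(\bar x,\bar s)$ is admissible, because a positive real number exceeds every $\varepsilon^k$ with $k\ge1$.

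In an admissible solution, a variable $w$ is *tight* if $w=\ell(w)$, and *loose* otherwise. Null variables are tight, so the partner of a loose variable is tight.

**Lemma 1** *If all independent variables of a basis $B$ are tight in some admissible solution, then $T(B)$ is a Balinski-Tucker tableau for the partition $(I,J)$ and the ordering $1,2,\dots,n$.*

**Proof.** Substituting the bounds into (1) gives

$$x_i=\bar b_i-\sum_{j\in N\cap I}\bar a_{ij}\varepsilon^j\quad(i\in B),\qquad\qquad s_j=\bar c_j+\sum_{i\in B\cap J}\bar a_{ij}\varepsilon^i\quad(j\in N).$$

Apart from interspersed zeros, the coefficient vectors of these polynomials are the vectors in Definition 1. By admissibility, $x_i$ is positive for $i\in I$ and $s_j$ is positive for $j\in J$, which gives (a) and (b). Also $x_i=0$ for $i\in J$ and $s_j=0$ for $j\in I$, which gives (c). □

## 4 The Algorithm

It remains to make all independent variables tight. We lower a loose one until it reaches its bound or a dependent variable blocks it. In the second case we exchange the two by a pivot.

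**The Push Algorithm**

- Input: $A,b,c$ and a strictly complementary pair $\bar x,\bar y$.
- Output: A Balinski-Tucker tableau.

**Step 0** Take any basis $B$, compute $T(B)$, and set $(x,s):=(\bar x,\bar s)$.

**Step 1** If all independent variables are tight, output $T(B)$ and stop. Otherwise choose a loose independent variable $v$.

**Step 2** For each dependent variable $w$, let $\alpha_w$ be the coefficient of $v$ in the equation (1) for $w$. Put $\alpha_v=1$, and $\alpha_w=0$ for the other independent variables. Compute

$$t:=\min\Big\{\frac{w-\ell(w)}{\alpha_w}\ :\ \alpha_w>0,\ \text{ or } w \text{ is null and } \alpha_w\ne0\Big\},$$

and let $u$ be any variable attaining the minimum. Set $w:=w-t\alpha_w$ for every variable $w$.

**Step 3** If $u\neq v$, then $(v,u)$ is $(x_j,x_i)$ or $(s_i,s_j)$ for some $i\in B$ and $j\in N$; pivot on $(i,j)$. In either case go to Step 1.

The minimum in Step 2 exists because $w=v$ takes part in it. The pivot in Step 3 is possible because $\bar a_{ij}=\pm\alpha_u\ne0$.

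**Lemma 2** *A pass through Steps 1–3 keeps $(x,s)$ admissible. After the pass, every loose independent variable is different from $v$, was independent before the pass, and has kept its value.*

**Proof.** Each ratio in Step 2 is nonnegative, since its numerator is nonnegative and is zero when $w$ is null. Hence $t\ge0$. The update preserves (1) by the choice of the $\alpha_w$. It also preserves the bounds:

- a null variable with $\alpha_w\ne0$ has ratio $0$, which forces $t=0$, so all null variables stay at $0$;
- a variable with $\alpha_w\le0$ does not decrease;
- a variable with $\alpha_w>0$ stays at or above $\ell(w)$, by the choice of $t$.

So $(x,s)$ remains admissible. Moreover $u$ becomes tight, and no independent variable other than $v$ changes its value. This settles the case $u=v$.

If $u\ne v$, the pivot makes $v$ dependent. The only variables that it makes independent are $x_i$ and $s_j$. One of these is $u$ and the other is the partner of $v$, which is null. Both are tight. □

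We can now prove Zhang's theorem.

**Theorem 1** *Let $A$ have rank $m$, and let a strictly complementary pair for (P) and (D) be given. From any initial basis, the Push Algorithm finds a Balinski-Tucker tableau with at most $n$ pivots and $O(n^3)$ arithmetic operations and comparisons. The algorithm is strongly polynomial.*

**Proof.** There are at most $n$ loose independent variables at the start, and by Lemma 2 each pass reduces their number. So the algorithm stops after at most $n$ passes. By Lemma 1 its output is a Balinski-Tucker tableau.

Step 0 is a Gaussian elimination and takes $O(m^2n)$ operations. A pass consists of $O(n)$ operations on polynomials, each costing $O(n)$, and at most one pivot, costing $O(mn)$. The total is $O(n^3)$.

Now let the input be rational. By Lemma 2 and induction, at each visit to Step 1 every independent variable equals either its bound or its value in $(\bar x,\bar s)$. The dependent variables are obtained from these through (1). By Cramer's rule, every entry of $T(B)$ is, up to sign, a quotient of two minors of $\begin{pmatrix}c^T&0\\A&b\end{pmatrix}$. Hence all tableau entries, all coefficients of the variables, and all coefficients of the ratios in Step 2 have size polynomial in the input size. □

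**Remark 2** The state at Step 1 is determined by $B$ and the list of tight independent variables. In a model where fractions are not reduced to lowest terms, one can therefore recompute all numbers from the input in each pass. This is still strongly polynomial, because Gaussian elimination is (Edmonds [5]).

**Remark 3** The extremal directions constructed in [11] can be read from the final tableau. Let $x^*$ and $y^*$ be its basic solutions. For $j\in N\cap I$, let $r^{(j)}$ have entry $1$ in position $j$, entries $-\bar a_{ij}$ in the positions $i\in B$, and zeros elsewhere. For $i\in B\cap J$, let $-d^{(i)}$ be the transposed row of $A_B^{-1}$ that belongs to $i$. An initial part of a lexicographically positive vector is zero or lexicographically positive. So by (a)–(c), for every $k$ and all sufficiently small real $\delta>0$, the points

$$x^*+\sum_{j\in N\cap I,\ j\le k}\delta^j r^{(j)}\qquad\text{and}\qquad y^*+\sum_{i\in B\cap J,\ i\le k}\delta^i d^{(i)}$$

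are feasible and complementary, hence optimal. For $k=n$ they are strictly complementary, and so lie in the relative interiors of the optimal faces. These are the conditions by which [11, Lemma 6] recognizes a Balinski-Tucker tableau.

## 5 Conclusions

Given a strictly complementary pair, finding a Balinski-Tucker tableau amounts to identifying an optimal basis of a perturbed problem. Strict complementarity supplies the room for the perturbation, and at most $n$ ratio tests find the basis. Since the numbering of the variables is arbitrary, the proof also shows that the ordering in Definition 1 can be prescribed in advance.
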